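# Sharp Uniform Rates for Gaussian Process Q-learning with Re-estimated Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller that learns from costly experiments must use each of them to fit its values, its kernel and its noise model. Heteroscedastic Gaussian Process Q-learning (HGPQ) does so, but its convergence theorem requires a fixed kernel and variances chosen before the targets are seen. For the Matérn-5/2 kernel without a variance schedule, the published rate gives convergence in dimension $d\le3$. We prove uniform convergence with a refitted kernel and re-estimated variances, for $d\le7$ and at a polynomially faster rate. Over the class of variance rules that we treat, the exponent is optimal for $d\le5$. If exploration extends slightly beyond the region of interest, we determine the exponent in every dimension, and convergence without a schedule is guaranteed exactly when $d\le8$.

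## 1 Introduction

An automated laboratory pays for every episode with a physical experiment, so its learner cannot set data aside. The same transitions decide the next experiment, fit the Q-function, select the kernel and estimate the noise. HGPQ (Bloor et al., 2026) works in this way. After each episode it refits one Gaussian process (GP) per time step, and it takes the variance of each Bellman target from a second GP fitted to leave-one-out residuals.

Theorem 1 of Bloor et al. covers neither the refitted kernel nor these variances. A variance computed from a target is correlated with the noise of that target, so the weighted noise is no longer a martingale. The theorem also charges the error at each state–input pair with the information gain of the whole domain. We address both points by localising the error. Near a given pair, the possible variance functions have no more complexity than the possible regression errors, and both have far less than on the whole domain. Our contributions are:

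- **Scope.** A uniform error bound for Matérn kernels that allows the kernel and the variances to be refitted on the adaptively collected targets themselves.
- **Rates.** An exponent of $n$ that improves on the earlier one in every dimension and for every schedule.
- **Lower bounds.** A matching lower bound for the class of variance rules, and a slightly weaker one for constant variances.

**Related work.** The closest result is that of Bloor et al. (2026), which builds on kernel value iteration (Yang et al., 2020) and on the growing regulariser of Whitehouse et al. (2023). For designs independent of the noise, kernel ridge regression has optimal uniform rates (Tuo and Zou, 2024), and Yeh et al. (2023) and Kayal et al. (2025) use such designs in reinforcement learning. Haußmann et al. (2026) treat fitted Q-iteration on adaptive data, with a fresh batch for each regression. Hu and Simchi-Levi (2026a) find the minimax regret for Sobolev kernels with a different algorithm. None of these analyses covers variances estimated from the targets being regressed. Teckentrup (2020) handles estimated hyperparameters through uniform norm equivalence, as we do.

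Several ideas in our proofs come from earlier work. Small cells have small information gain, which Janz et al. (2020) exploit by fitting a separate GP to each cell. For us the partition appears only in the proof. The cutoff argument for the decay of the posterior covariance follows Målqvist and Peterseim (2014). Schäfer et al. (2021) observe that this decay weakens near the boundary, where we adapt the difference quotients of Savaré (1998). The noise-dependent offsets in our constant-variance lower bound follow Lattimore (2023) and Hu and Simchi-Levi (2026b).

## 2 Problem setting and Gaussian processes

**Finite-horizon MDPs.** States lie in a compact set $\mathcal X\subset\mathbb R^{d_x}$. Inputs can be applied from a box $\bar{\mathcal U}\subset\mathbb R^{d_u}$ and are optimised over a box $\mathcal U\subseteq\bar{\mathcal U}$. The two boxes coincide in Bloor et al. and need to differ only for Theorem 1(c). Let $d_x,d_u\ge1$ and $d:=d_x+d_u$, and scale $\mathcal Z:=\mathcal X\times\bar{\mathcal U}$ to lie in $\mathcal C:=[-\frac12,\frac12]^d$.

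In episode $i$, time step $t\in\{0,\dots,T-1\}$ yields a pair $z_{t,i}$, a reward $r_{t,i}\in[0,1]$ with mean $\bar r_t(z_{t,i})$, and a next state $x_{t+1,i}\sim P_t(\cdot\mid z_{t,i})$. Let $\mathcal F_i$ be the history at the end of episode $i$, and $\mathcal G_{t,i}$ the history just after $z_{t,i}$ is chosen. With $\Pi$ denoting clipping, define for continuous $g$
$$
V_g(x):=\Pi_{[0,T-t-1]}\max_{u\in\mathcal U}g(x,u),\qquad \mathcal T_tg:=\bar r_t+P_tV_g,\qquad y_{t,i}(g):=r_{t,i}+V_g(x_{t+1,i}).
$$
The optimal Q-functions are $Q^*_T=0$ and $Q^*_t=\mathcal T_tQ^*_{t+1}$.

**Gaussian process regression.** Fix $\nu\ge\frac12$ and put
$$
s:=\nu+\frac d2,\qquad \theta:=\frac{\nu}{2\nu+d},\qquad \psi:=\frac d{2\nu+d}.
$$
Let $\mathcal K$ consist of the Matérn-$\nu$ kernels whose signal variance and $d$ lengthscales lie in fixed compact subintervals of $(0,\infty)$. Each has the Sobolev space $H^s=H^s(\mathbb R^d)$ as its reproducing kernel Hilbert space. The norms $\|\cdot\|_\kappa$ are uniformly equivalent to the Sobolev norm $\|\cdot\|_s$.

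For a schedule exponent $\zeta\in[0,1)$, let $\chi:=n^\zeta$ and $\bar n:=n/\chi$. HGPQ itself has $\zeta=0$. We use the prior $\mathcal{GP}(0,\kappa/\chi)$, which gives the same mean as multiplying all noise variances by $\chi$. For observations $y_i$ at $z_i$ with variances $\lambda_i$, the posterior mean $\mu$ minimises $\|g\|_\kappa^2+\sum_i(y_i-g(z_i))^2/(\chi\lambda_i)$. Write
$$
\langle f,g\rangle_\Lambda:=\langle f,g\rangle_\kappa+\sum_{i\le n}\frac{f(z_i)g(z_i)}{\chi\lambda_i}.
$$
The posterior variance at $z$ is $\chi^{-1}\sup_{\|g\|_\Lambda\le1}g(z)^2$. For all $f,g\in H^s$, the normal equations give
$$
\langle\mu-f,g\rangle_\Lambda=\sum_{i\le n}\frac{(y_i-f(z_i))\,g(z_i)}{\chi\lambda_i}-\langle f,g\rangle_\kappa. \tag{1}
$$

## 3 Q-learning with re-estimated variances

### 3.1 Backward pass

After $n$ episodes, set $\mu^n_T=0$. For $t=T-1,\dots,0$, let $\mu^n_t$ be the posterior mean for the targets $y_{t,i}(\mu^n_{t+1})$ and variances $\lambda_{t,i}$. The kernel may be any element of $\mathcal K$, chosen anew from all the data for each $t$ and $n$. As in the earlier analysis, maximisation is exact, targets are not standardised and there are no separate initial episodes.

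### 3.2 Target variances

HGPQ starts from a preliminary fit, with a kernel in $\mathcal K$ and variances in $[\lambda_-,\lambda_+]\subset(0,\infty)$. Let $e_i$ and $v_{t,i}$ be its leave-one-out residuals and posterior variances. A second GP, with the same schedule, is fitted to $\log e_i^2$. With $m_t$ its posterior mean, the new variances are
$$
\lambda_{t,i}=\Pi_{[\lambda_-,\lambda_+]}\bigl(e^{m_t(z_{t,i})+1.27}-v_{t,i}\bigr). \tag{2}
$$
This step may be repeated. We analyse a class of rules that contains (2). Let $\bar v$ be the largest signal variance in $\mathcal K$.

**Definition 1 (Admissible variances).** The variances are admissible with constant $C_0$ if, after every number $n$ of episodes, $\lambda_{t,i}=\Phi_{t,i}(m_t(z_{t,i}),v_{t,i})$, where

- $\Phi_{t,i}:\mathbb R\times[0,\bar v]\to[\lambda_-,\lambda_+]$ is $\mathcal G_{t,i}$-measurable and $C_0$-Lipschitz,
- $\|m_t\|_s\le C_0\sqrt{\bar n}\log(enT)$,
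- $v_{t,i}$ is the leave-one-out posterior variance at $z_{t,i}$ for some kernel in $\mathcal K$ and some variances in $[\lambda_-,\lambda_+]$.

All three may depend on $n$, and the last two may depend on all the data.

The variances of the earlier theorem are the case in which each $\Phi_{t,i}$ is a constant function. Rule (2) needs only two numerical safeguards.

**Proposition 1.** Suppose that $e_i^2$ is floored at $n^{-c}$ or at a fixed positive number before the logarithm is taken. Suppose that the second GP has a kernel in $\mathcal K$ and a noise variance of at least $\tau_->0$. Then (2) is admissible, however the hyperparameters are chosen and however often the step is repeated.

## 4 Convergence in function space

**Assumption 1.** There are constants $B\ge T$, $\rho>0$, $c_0\in(0,1]$ and $C_0$, and boxes $\mathcal Z_t=\mathcal X_t\times\mathcal U\subseteq\Omega_t\subseteq\mathcal Z$, with the following properties.

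(i) *Markov property.* Given $\mathcal G_{t,i}$, the law of $(r_{t,i},x_{t+1,i})$ depends only on $t$ and $z_{t,i}$.

(ii) *Completeness.* For every measurable $V:\mathcal X\to[0,T-t-1]$, the function $\bar r_t+P_tV$ has an extension with $\|\cdot\|_s\le B$.

(iii) *Coverage and closure.* The sides of $\Omega_t$ are at least $c_0$, and $\mathbb P(z_{t,i}\in A\mid\mathcal F_{i-1})\ge\rho\operatorname{Leb}(A)$ for Borel $A\subseteq\Omega_t$. Moreover, $P_t(\mathcal X_{t+1}\mid z)=1$ for $z\in\mathcal Z_t$ and $t\le T-2$.

(iv) *Variances.* The variances are admissible with constant $C_0$.

For a Matérn kernel, the assumptions of Bloor et al. imply these with $\Omega_t=\mathcal Z_t$. For $\gamma\in(0,1)$ define
$$
\xi(\zeta,\gamma):=(1-\zeta)\theta-\tfrac12\max\{0,(1-\zeta)\gamma-\zeta\}.
$$
Thus $\xi(0,\gamma)=\theta-\gamma/2$, and the best schedule $\zeta=\gamma/(1+\gamma)$ gives $\theta/(1+\gamma)$.

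**Theorem 1 (Uniform convergence).** Let Assumption 1 hold and let $\delta\in(0,1)$. With probability at least $1-2\delta$, for all $n\ge1$ and all $t$,
$$
\sup_{z\in\mathcal Z_t}|\mu^n_t(z)-Q^*_t(z)|\le C\,(T-t)\,B\;n^{-\xi(\zeta,\gamma)}\log^p(enT/\delta),
$$
where $C$ and $p$ depend only on $d,\nu,\zeta,\mathcal K,\lambda_\pm,\rho,c_0,C_0$, and $\gamma$ is as follows.

(a) In general, $\gamma=\psi$.

(b) If every $z_{t,i}$ lies in $\Omega_t$, then $\gamma=\max\{\psi^2,\ (d-3+\psi)/(2\nu+d)\}$. This equals $\psi^2$ when $\nu(d-3)\le d$.

(c) If in addition every $\mathcal Z_t$ is at distance at least $c_0$ from $\partial\Omega_t$, then $\gamma=\psi^2$.

If $\xi(\zeta,\gamma)>0$, then $\mu^n_t\to Q^*_t$ uniformly on $\mathcal Z_t$ almost surely.

Part (b) is the main case. By closure, it applies in the setting of Bloor et al. as soon as the initial state lies in $\mathcal X_0$. Table 1 compares the exponents with those that they state. Even with the approximation exponent $q=\nu$ in place of their $q=1$, their theorem yields only the rate in (a), and only for a fixed kernel and variances chosen in advance. For $\nu=5/2$ and $\zeta=0$, that rate tends to zero only for $d\le4$.

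| $d$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| Bloor et al., $\zeta=0$ | .107 | .013 | – | – | – | – | – |
| Theorem 1(b), $\zeta=0$ | .316 | .242 | .179 | .125 | .066 | .017 | – |
| Theorem 1(c), $\zeta=0$ | .316 | .242 | .179 | .125 | .079 | .038 | .003 |
| Bloor et al., best $\zeta$ | .194 | .145 | .115 | .095 | .081 | .070 | .062 |
| Theorem 1(b), best $\zeta$ | .330 | .274 | .232 | .200 | .172 | .151 | .134 |
| Theorem 1(c), best $\zeta$ | .330 | .274 | .232 | .200 | .175 | .155 | .139 |

*Table 1: Exponent $\xi$ of the rate $n^{-\xi}$ for the Matérn-5/2 kernel. A dash marks a bound that does not tend to zero.*

**Theorem 2 (Lower bounds).** Fix $\kappa\in\mathcal K$ and $\zeta\in[0,1)$. There is $c>0$ such that, for each case below and every sufficiently large $n$, some MDP with $T=1$ and some behaviour policy have the following properties. They satisfy the conditions of Theorem 1(c), with constants independent of $n$. With probability at least $1/3$, the error $\sup_{\mathcal Z_0}|\mu^n_0-Q^*_0|$ is at least

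(a) $c\min\{1,n^{-\xi(\zeta,\psi^2)}\}$, for an admissible variance rule,

(b) $c\,n^{-\xi(\zeta,\psi\psi')}$ with $\psi':=(d-1)/(2\nu+d-1)$, if $\nu>1$ and all variances equal one.

By part (a), the exponent of Theorem 1(c) is exact for all $d$, $\nu$ and $\zeta$ for which it is positive. When it is not positive, no bound that tends to zero holds under these assumptions. The same is true of Theorem 1(b) when $\nu(d-3)\le d$. Part (b) shows that the restriction on the dimension is not caused by the size of our class of variances. For $\nu=5/2$, $\zeta=0$ and $d\ge9$, the worst-case error grows with $n$ even when the variances are constant.

All proofs are in Appendix A.

## 5 Conclusion

HGPQ converges uniformly when it refits its kernel and re-estimates its variances, and it does so faster than was known with both held fixed. The analysis is specific to Matérn kernels, and its constants are not explicit in $d$. The lower bounds are worst cases over policies and admissible rules, so rule (2) with Thompson sampling may do better. Without the margin of Theorem 1(c), we have not determined the exponent when $\nu(d-3)>d$. For the Matérn-5/2 kernel without a margin or a schedule, whether convergence can be guaranteed remains open only at $d=8$.

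## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- R. Arcangéli, M. C. López de Silanes and J. J. Torrens. An extension of a bound for functions in Sobolev spaces, with applications to (m,s)-spline interpolation and smoothing. Numer. Math., 2007.
- M. Bloor, M. Mowbray, C. Tsay and A. del Rio Chanona. Heteroscedastic Gaussian process Q-learning for sample-efficient experimentation. arXiv:2611.21249, 2026.
- T. Dupont and R. Scott. Polynomial approximation of functions in Sobolev spaces. Math. Comp., 1980.
- D. Edmunds and H. Triebel. *Function Spaces, Entropy Numbers, Differential Operators*. 1996.
- M. Haußmann, M. M. Çelikok and M. Kandemir. Fitted Q-iteration with continuous actions and adaptive data. arXiv:2605.05791, 2026.
- H. Hu and D. Simchi-Levi. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045, 2026a.
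- H. Hu and D. Simchi-Levi. Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772, 2026b.
- D. Janz, D. Burt and J. González. Bandit optimisation of functions in the Matérn kernel RKHS. AISTATS, 2020.
- A. Kayal, S. Vakili, L. Toni and A. Bernacchia. Near-optimal sample complexity in reward-free kernel-based reinforcement learning. AISTATS, 2025.
- T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. COLT, 2023.
- A. Målqvist and D. Peterseim. Localization of elliptic multiscale problems. Math. Comp., 2014.
- G. Savaré. Regularity results for elliptic equations in Lipschitz domains. J. Funct. Anal., 1998.
- F. Schäfer, T. J. Sullivan and H. Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. Multiscale Model. Simul., 2021.
- E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. 1970.
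- E. M. Stein. *Harmonic Analysis*. 1993.
- A. Teckentrup. Convergence of Gaussian process regression with estimated hyper-parameters and applications in Bayesian inverse problems. SIAM/ASA J. Uncertain. Quantif., 2020.
- R. Tuo and L. Zou. Asymptotic theory for linear functionals of kernel ridge regression. arXiv:2403.04248, 2024.
- J. Whitehouse, Z. S. Wu and A. Ramdas. On the sublinear regret of GP-UCB. NeurIPS, 2023.
- Z. Yang, C. Jin, Z. Wang, M. Wang and M. Jordan. Provably efficient reinforcement learning with kernel and neural function approximations. NeurIPS, 2020.
- S.-Y. Yeh, F.-C. Chang, C.-W. Yueh, P.-Y. Wu, A. Bernacchia and S. Vakili. Sample complexity of kernel-based Q-learning. AISTATS, 2023.

## Appendix A. Proofs

### A.1 Admissibility of the variances

*Proof of Proposition 1.* The map $(m,v)\mapsto\Pi_{[\lambda_-,\lambda_+]}(e^{m+1.27}-v)$ is Lipschitz on $\mathbb R\times[0,\bar v]$, because it is constant once $e^{m+1.27}\ge\lambda_++\bar v$. Comparing a leave-one-out mean with the zero function in its least-squares problem bounds its norm by $T\sqrt{n/\lambda_-}$. Hence $|e_i|\le CT\sqrt n$, and the floored logarithms $o_i$ satisfy $|o_i|\le C\log(enT)$. The same comparison for the second GP gives $\|m_t\|_s^2\le C\bar n\max_io_i^2/\tau_-$. ∎

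### A.2 Notation and cited results

The proof of Theorem 1 has three steps. Appendix A.3 bounds the weighted noise on each sub-box by the complexity of that sub-box. Appendix A.4 shows that the posterior covariance with a given pair is small on large sub-boxes. Appendix A.5 combines the two bounds and sums over the time steps.

**Conventions.** We fix $t$ and $n$ and drop $t$ from the notation. Constants depend only on the quantities listed in Theorem 1. With $L:=\log(enT/\delta)$, the relation $X\lesssim Y$ means $X\le CL^pY$. The relation $\asymp$ hides constants only. Distances in $\mathbb R^d$ are taken in the maximum norm. The basic length is
$$
h:=\bar n^{-1/(2s)},\qquad\text{so that}\qquad h^\nu=\bar n^{-\theta},\qquad h^{-d}=\bar nh^{2\nu}=\bar n^\psi.
$$

**Norms.** Let $\langle\omega\rangle:=(1+|\omega|^2)^{1/2}$ and $\langle\omega\rangle_h:=(h^{-2}+|\omega|^2)^{1/2}$. Put $\|g\|_r:=\|\langle\omega\rangle^r\hat g\|_{L^2}$ and $\|g\|_{s,h}:=\|\langle\omega\rangle_h^s\hat g\|_{L^2}$. For a kernel with lengthscales $\ell_j$ we have $\langle f,g\rangle_\kappa=\int a\hat f\,\overline{\hat g}$, where $a(\omega)$ is a constant multiple of $(2\nu+\sum_j\ell_j^2\omega_j^2)^s$.

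A function is a *symbol of order $\alpha$* if its derivatives of order $k$ are bounded by $C_k\langle\omega\rangle^{\alpha-k}$. Uniformly over $\mathcal K$, the function $a$ is a symbol of order $2s$ and $a\asymp\langle\omega\rangle^{2s}$.

**Cited results.**

(F1) There is $h_0\in(0,c_0]$ such that, if $h\le h_0$ and every point of $\Omega$ is within $h$ of a finite set $S\subset\Omega$, then $\|g\|^2_{L^2(\Omega)}\le C\bigl(h^{2s}\|g\|_s^2+h^d\sum_{z\in S}g(z)^2\bigr)$ (Arcangéli et al., 2007).

(F2) There is a linear map $E$ with $Eg=g$ on $\Omega$, $\|Eg\|_0\le C\|g\|_{L^2(\Omega)}$ and $\|Eg\|_s\le C\|g\|_s$ (Stein, 1970, Chapter VI, with interpolation).

(F3) For $\epsilon\le b$, the ball of radius $b$ in $H^s(\mathcal C)$ has an $\epsilon$-net in the supremum norm of log-size at most $C(b/\epsilon)^{2\psi}$ (Edmunds and Triebel, 1996).

(F4) The distance in $H^s(\mathcal C)$ from $f$ to the polynomials of degree less than $s$ is at most $C$ times the Sobolev–Slobodeckij seminorm of $f$ of order $s$ (Dupont and Scott, 1980).

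(F5) Away from the origin, the convolution kernel of a symbol of order $\alpha>0$ is a function bounded by $C|x|^{-d-\alpha}$ (Stein, 1993, Section VI.4).

(F6) Let $w_i$ be predictable vectors in a separable Hilbert space, with Gram matrix $K$, and let $e_i$ be martingale differences with $|e_i|\le b$. With probability at least $1-\delta'$,
$$
\Bigl\|\Bigl(I+\sum_{i\le n}w_i\otimes w_i\Bigr)^{-1/2}\sum_{i\le n}e_iw_i\Bigr\|^2\le b^2\bigl(\log\det(I+K)+2\log(1/\delta')\bigr)
$$
(Abbasi-Yadkori et al., 2011; Whitehouse et al., 2023).

**Cells and blocks.** Call $n$ *large* if $h\le h_0$ and $\rho n(h/2)^d\ge8\log(2Tn^2(2/h)^d/\delta)$. Since $nh^d\ge n^{1-\psi}$, every other $n$ satisfies $n\lesssim1$. The lemmas below concern large $n$.

Partition $\Omega$ by a regular grid into *cells* with sides in $[h/2,h]$. A *block* is a box that is a union of cells. We also count $\mathcal C$, with a grid of its own, as a block. For a block $A$ with $N_A$ cells, define
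$$
\Gamma_A:=N_A^{1-\psi}\,\bar n^{\psi^2},\qquad \|f\|_A^2:=\|f\|_s^2+\chi^{-1}\sum_{i:z_i\in A}f(z_i)^2.
$$
Since $N_A\le C\bar n^\psi$, we have $N_A\le C\Gamma_A$ and $\Gamma_A\le C\bar n^\psi$.

### A.3 Noise on a block

**Lemma 1 (Complexity of a block).** Let $A$ be a block. Let $K_A$ be the Gram matrix, at the pairs in $A$, of the reproducing kernel of $\|\cdot\|_s$.

(a) For $\epsilon\le1$, the ball $\{\|f\|_s\le\sqrt{\bar n}\}$ has an $\epsilon$-net in the supremum norm on $A$ of log-size $\lesssim\Gamma_A\epsilon^{-2\psi}$.

(b) $\log\det(I+K_A/\chi)\lesssim\Gamma_A$, and $\sum_{i:z_i\in A}v_i^2\lesssim\Gamma_A$ for the $v_i$ of Definition 1.

Thus the single quantity $\Gamma_A$ controls the variance functions, the information gain and the leave-one-out terms.

*Proof.* Part (a). The seminorms $|f|_Q$ of order $s$ on the cells satisfy $\sum_Q|f|_Q^2\le C\bar n$. Rescale a cell $Q$ to $\mathcal C$. By (F4), $f$ is then a polynomial plus a remainder of norm at most $b_Q:=1+\lfloor Ch^\nu|f|_Q\rfloor$, and
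$$
\sum_Qb_Q^2\le C(N_A+\bar nh^{2\nu})\le C\bar n^\psi.
$$
The polynomials are bounded by $C\sqrt{\bar n}$. Specifying them to accuracy $\epsilon$, together with the integers $b_Q$, costs a log-size of $CN_A\log(en/\epsilon)$. By (F3) and Hölder's inequality, the remainders cost $C\sum_Q(b_Q/\epsilon)^{2\psi}\le C\Gamma_A\epsilon^{-2\psi}$. Moving the centres into the ball at most doubles the radius.

Part (b). Let $\varsigma_1\ge\varsigma_2\ge\cdots$ be the eigenvalues of $K_A/\chi$. The map $f\mapsto n^{-1/2}(f(z_i))_{z_i\in A}$ is 1-Lipschitz for the supremum norm on $A$. It sends the ball of part (a) onto an ellipsoid with semi-axes $\sqrt{\varsigma_k}$. Covering this ellipsoid at radius $\frac12\min(1,\varsigma_k)^{1/2}$ takes at least $2^k$ balls, so $k\lesssim\Gamma_A\min(1,\varsigma_k)^{-\psi}$. As $\psi<1$, summing over $k$ gives $\sum_k\min(1,\varsigma_k)\lesssim\Gamma_A$. The first claim follows because $\varsigma_k\le Cn$.

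Since $f(z_i)^2\le C\|f\|_s^2$, the posterior norm with observation $i$ left out still dominates $c\|f\|_A$. Therefore
$$
\sum_{z_i\in A}v_i\le\frac C\chi\sum_{z_i\in A}\sup_{\|f\|_A\le1}f(z_i)^2=C\sum_k\frac{\varsigma_k}{1+\varsigma_k}\lesssim\Gamma_A.
$$
Finally, $v_i\le\bar v$. ∎

**Lemma 2 (Uniform concentration).** Let $R=R_n\ge1$ be deterministic, and put $\eta_i(g):=y_i(g)-(\mathcal T_tg)(z_i)$. With probability at least $1-\delta$, for all $t$, all large $n$, all blocks $A$, all $g$ with $\|g\|_s\le BR$ and all $f\in H^s$,
$$
\Bigl|\sum_{i:z_i\in A}\frac{\eta_i(g)f(z_i)}{\chi\lambda_i}\Bigr|\lesssim B\chi^{-1/2}\bigl(\Gamma_A^{1/2}+R^\psi\bigr)\|f\|_A.
$$
The hidden constants do not depend on $R$.

Lemma 2 replaces the martingale bound that re-estimation invalidates.

*Proof.* For a sequence $e$, define the seminorm
$$
S(e):=\sup_{\|f\|_A\le1}\chi^{-1}\Bigl|\sum_{z_i\in A}e_if(z_i)\Bigr|.
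$$
By the Cauchy–Schwarz inequality,
$$
S(e)\le\chi^{-1/2}\Bigl(\sum_{z_i\in A}e_i^2\Bigr)^{1/2}. \tag{3}
$$
Apply (F6) in $H^s$, with $w_i$ the representer of $f\mapsto\chi^{-1/2}\mathbf 1_A(z_i)f(z_i)$, and use Lemma 1(b). For martingale differences bounded by $b$, with probability at least $1-\delta'$,
$$
S(e)\lesssim b\,\chi^{-1/2}\bigl(\Gamma_A+\log(1/\delta')\bigr)^{1/2}. \tag{4}
$$

For deterministic $m$ and $g$, the sequence $e_i(m,g):=\eta_i(g)/\Phi_i(m(z_i),0)$ consists of martingale differences bounded by $CB$. For $z_i\in A$, it is $CB$-Lipschitz in the distance
$$
\max\Bigl\{\sup_A|m-m'|,\ \sup_{\mathcal C}|g-g'|/B\Bigr\}.
$$
Let $m$ range over the ball of Definition 1 and $g$ over the ball of radius $BR$. By Lemma 1(a) and (F3), these pairs have deterministic $2^{-k}$-nets of log-size $\lesssim(\Gamma_A+R^{2\psi})4^{\psi k}$.

We use Dudley's chaining argument over $0\le k\le\lceil\log_2n\rceil$. It writes $e(m,g)$ as a term of level 0, one increment for each further level, and a remainder. The terms of level $k$ are martingale differences bounded on $A$ by $CB2^{-k}$. Apply (4) with a union bound over these terms, the levels, the at most $Cn^2$ blocks, $t$ and $n$. Level $k$ then contributes
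$$
\lesssim B\chi^{-1/2}\bigl(\Gamma_A^{1/2}+R^\psi\bigr)2^{-(1-\psi)k},
$$
which is summable. The remainder has entries at most $CB/n$ and is handled by (3).

This bound holds for all $(m,g)$ at once, and hence for the data-dependent $m_t$. Lastly, $|\eta_i(g)/\lambda_i-e_i(m_t,g)|\le CBv_i$. By (3) and Lemma 1(b), this difference contributes $\lesssim B\chi^{-1/2}\Gamma_A^{1/2}$. ∎

### A.4 Localisation of the posterior covariance

**Lemma 3 (Coverage).** With probability at least $1-\delta$, the following hold for all $t$, all large $n$, all $\kappa\in\mathcal K$, all variances in $[\lambda_-,\lambda_+]$ and all $g\in H^s$:
$$
\|g\|_{L^2(\Omega)}\le Ch^s\|g\|_\Lambda,\qquad\|Eg\|_{s,h}\le C\|g\|_\Lambda,\qquad\sup_\Omega|g|\le Ch^\nu\|g\|_\Lambda.
$$
If $\nu>1$, then also $\sup_\Omega|\nabla g|\le Ch^{\nu-1}\|g\|_\Lambda$.

The rest of this subsection is deterministic and takes place on this event.

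*Proof.* We use the cell count and the layers of Bloor et al. A cell is visited with conditional probability at least $p_0:=\rho(h/2)^d$. By Chernoff's bound, it receives fewer than $np_0/2$ pairs with probability at most $e^{-np_0/8}$. A union bound over the cells, $t$ and large $n$ costs at most $\delta$.

On the remaining event there are at least $cnh^d$ disjoint layers of observations, each with one pair in every cell. Averaging (F1) over the layers gives
$$
\|g\|^2_{L^2(\Omega)}\le C\Bigl(h^{2s}\|g\|_s^2+n^{-1}\sum_ig(z_i)^2\Bigr).
$$
As $n^{-1}=h^{2s}/\chi$, this is the first claim, and (F2) gives the second. The pointwise bounds follow from Fourier inversion for $Eg$ and the Cauchy–Schwarz inequality. ∎

**Frequency bands.** Let $\mathcal V$ be the closed span of $\{\kappa(\cdot,z):z\in\Omega\}$. Let $\mathsf P$ be the orthogonal projection onto $\mathcal V$ for $\langle\cdot,\cdot\rangle_\kappa$. Then $\mathsf Pg=g$ on $\Omega$, and $\mathsf Pg$ depends only on $g|_\Omega$. Let $\Delta_0$ restrict the Fourier transform to $|\omega|\le1$, and $\Delta_k$ to $2^{k-1}<|\omega|\le2^k$. These are mutually orthogonal projections.

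**Lemma 4 (Low frequencies).** We have $\|\Delta_k\mathsf P\Delta_l\|\le C2^{-|k-l|/2}$. Consequently, every $g\in\mathcal V$ satisfies
$$
\|\Delta_kg\|_\kappa\le C\min(1,2^kh)^{1/2}\|g\|_\Lambda.
$$

Lemma 4 controls functions outside $\Omega$, where coverage says nothing.

*Proof.* Let $f=\Delta_lf$ with $\|f\|_\kappa=1$, and let $v:=\mathsf Pf$. For $y\in\Omega$ and $\tau\in(0,\frac12]$, the map $J_y(z):=(1-\tau)z+\tau y$ sends $\Omega$ into itself. Let $M_y$ be the linear map that sends $\kappa(\cdot,z)$ to $\kappa(\cdot,J_y(z))$. It preserves $\mathcal V$, and
$$
a(\omega)\,\widehat{M_yv}(\omega)=e^{-i\tau y\cdot\omega}\,(a\hat v)((1-\tau)\omega). \tag{5}
$$
Since $a$ increases along rays, $\|M_yv\|_\kappa^2\le(1-\tau)^{-d}\|v\|_\kappa^2$.

Fix $\vartheta_0\in C_c^\infty$ equal to one on $\mathcal C$. As $M_yv-v\in\mathcal V$,
$$
\langle M_yv-v,v\rangle_\kappa=\langle M_yv-v,f\rangle_\kappa=\langle v,\vartheta_0\,(f\circ J_y-f)\rangle_\kappa.
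$$
Integrating the derivative in $\tau$ gives $\|\vartheta_0(f\circ J_y-f)\|_s\le C\tau\|f\|_{s+1}\le C\tau2^l$. Hence
$$
\|M_yv-v\|_\kappa^2=\|M_yv\|_\kappa^2-\|v\|_\kappa^2-2\langle M_yv-v,v\rangle_\kappa\le C\tau2^l.
$$

Let $k\ge1$ and choose $\tau/(1-\tau)=2^{-k}$. Take $y,y'\in\Omega$ that differ by $c_0$ in coordinate $j$ only. Applying (5) to $M_yv-M_{y'}v$ and changing variables gives
$$
\int\bigl|e^{i2^{-k}c_0\omega_j}-1\bigr|^2\,a\,|\hat v|^2\,d\omega\le C2^{l-k}.
$$
On the $k$-th band, the sum over $j$ of the first factor is bounded below. Thus $\|\Delta_kv\|_\kappa^2\le C2^{l-k}$. This is trivial for $k=0$, and self-adjointness gives the symmetric bound.

For $g\in\mathcal V$ we have $g=\mathsf PEg$. By Lemma 3, $\|\Delta_lEg\|_\kappa\le C\min(1,2^lh)^s\|g\|_\Lambda$. The second claim follows from $\sum_l2^{(k-l)/2}\min(1,2^lh)^s\le C(2^kh)^{1/2}$ and $\|\Delta_kg\|_\kappa\le\|g\|_\Lambda$. ∎

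**Cutoffs.** Fix $\Psi\in C_c^\infty((-\frac14,\frac14)^d)$ with integral one and vanishing moments of orders $1,\dots,\lceil2s\rceil$. For $h\le\varrho\le1$, let $\Psi_\varrho:=\varrho^{-d}\Psi(\cdot/\varrho)$ and $D:=\varrho/h$.

Let $A$ be a box whose $\varrho$-neighbourhood lies in $\Omega$. Its *cutoff at scale $\varrho$* is the convolution $\phi$ of $\Psi_\varrho$ with the indicator of the $\varrho/4$-neighbourhood of $A$. It is bounded by $C$, equals one on $A$, and is supported within $\varrho/2$ of $A$. The Fourier transform of the indicator is at most $C\prod_j(1+|\omega_j|)^{-1}$, so
$$
\int|\hat\phi(\omega)|(1+\varrho|\omega|)^{s+1}d\omega\le C\log^d(e/\varrho)\lesssim1. \tag{6}
$$

**Lemma 5 (Commutators).** Let $b$ be a symbol of order $\alpha\in\{2s,2s-1\}$. Write $b(U,g):=\int b\,\hat U\,\overline{\hat g}$ for $U,g\in H^s$.

(a) If $g$ has compact support and $U$ vanishes within $\varrho/2$ of it, then
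$$
|b(U,g)|\le C\varrho^{s-\alpha}[U]\,\|g\|_0,\qquad[U]:=\bigl\|\min(1,\varrho\langle\omega\rangle)^{\alpha-s}\langle\omega\rangle^s\hat U\bigr\|_{L^2}\le\|U\|_s.
$$

(b) A cutoff $\phi$ at scale $\varrho$ satisfies $\|\phi U\|_{s,h}+\|\phi U\|_\Lambda\lesssim\|U\|_\Lambda$ and
$$
|b(\phi U,g)-b(U,\phi g)|\lesssim h^{2s-\alpha}D^{-1/2}\|U\|_\Lambda\|g\|_\Lambda.
$$

The data term of $\langle\cdot,\cdot\rangle_\Lambda$ commutes with multiplication. With $b=a$, part (b) therefore also bounds $\langle\phi U,g\rangle_\Lambda-\langle U,\phi g\rangle_\Lambda$, however the visited pairs cluster.

*Proof.* Part (a). The Fourier multiplier of $\Psi_\varrho$ is at most $C(1+\varrho|\omega|)^{s-\alpha}$, which gives the bound for $b(\Psi_\varrho*U,g)$. By the vanishing moments, $U_1:=U-\Psi_\varrho*U$ satisfies
$$
\|U_1\|_0\le C\|\min(1,\varrho|\omega|)^\alpha\hat U\|_{L^2}\le C\varrho^s[U].
$$
It vanishes within $\varrho/4$ of the support of $g$. By (F5) and Young's inequality, $|b(U_1,g)|\le C\varrho^{-\alpha}\|U_1\|_0\|g\|_0$.

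Part (b). We have $\langle\omega\rangle_h\le(1+\varrho|\omega-\omega'|)\langle\omega'\rangle_h$. Since $\phi U=\phi EU$, the first claim follows from (6), Young's inequality and Lemma 3. For the second, write the commutator as
$$
\bigl[b(\phi EU,Eg)-b(EU,\phi Eg)\bigr]+b(\phi U,g-Eg)-b(U-EU,\phi g).
$$
The functions $g-Eg$ and $U-EU$ vanish on $\Omega$. By part (a), the last two terms are $\lesssim\varrho^{s-\alpha}h^s\|U\|_\Lambda\|g\|_\Lambda$. Here $\varrho^{s-\alpha}h^s=h^{2s-\alpha}D^{s-\alpha}$, and $\alpha-s\ge s-1\ge\frac12$.

In frequency, the bracket has the kernel $\hat\phi(\omega-\omega')(b(\omega)-b(\omega'))$, up to a constant. The mean value theorem gives
$$
|b(\omega)-b(\omega')|\le Ch^{2s-\alpha}D^{-1}(1+\varrho|\omega-\omega'|)^{s+1}\langle\omega\rangle_h^s\langle\omega'\rangle_h^s.
$$
Now apply (6), Young's inequality and Lemma 3 again. ∎

For $z\in\Omega$, let $G$ be the function with $\langle G,g\rangle_\Lambda=g(z)$ for all $g\in H^s$. It is $\chi$ times the posterior covariance with $z$. By Lemma 3, $\|G\|_\Lambda\le Ch^\nu$.

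**Lemma 6 (Localisation).** Let $z\in\mathcal Z_t$, and let $\gamma$ be as in the applicable case of Theorem 1. There are disjoint blocks $A$ that together contain all visited pairs, and functions $f_A\in H^s$ equal to $G$ on $A$, such that
$$
\sum_A\Gamma_A^{1/2}\|f_A\|_A\lesssim h^\nu\,\bar n^{\gamma/2}.
$$

Lemma 6 supplies the exponent $\gamma$ of Theorem 1.

*Proof.* In case (a), take the single block $\mathcal C$ and $f_{\mathcal C}=G$. In the other cases all pairs lie in $\Omega$, so $G$ is a finite combination of kernel functions centred in $\Omega$.

*Step 1: the partition.* On the $j$-th side of $\Omega$, call a dyadic group of grid intervals good if it is a single interval, or if its distance from $z_j$ and from both endpoints is at least its length. The maximal good groups partition the side. The parent of each is close to one of these three points, so there are $O(1)$ groups of each length. Their products partition $\Omega$ into $O(\log^d(en))$ blocks, and it suffices to bound each term of the sum.

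For such a block $A$, let $\varrho$ be its shortest side, $D:=\varrho/h\ge\frac12$ and $r:=h+\operatorname{dist}(z,A)$. Every side is at most $r$, so
$$
N_A\le C(r/h)^{d-1}D\le C(r/h)^d. \tag{7}
$$
If $\varrho>h$, then $A$ is at distance at least $\varrho$ from $z$ and from $\partial\Omega$.

*Step 2: decay with the distance from $z$.* Fix $j$, and put $X(x):=x_j-z_j$, $F:=\mathsf P(XG)$ and $b:=-i\partial_ja$. Let $W$ be the Fourier multiplier $b/a$, which is at most $C\langle\omega\rangle^{-1}$.

Let $g$ be a finite combination of kernel functions centred in $\Omega$. Then $Xg\in H^s$ and $\langle G,Xg\rangle_\Lambda=(Xg)(z)=0$. Integration by parts in $\omega_j$ gives
$$
\langle F,g\rangle_\Lambda=\langle XG,g\rangle_\kappa-\langle G,Xg\rangle_\kappa=b(G,g)=\langle WG,g\rangle_\kappa.
$$
This extends to $\mathcal V$ by density. Since $\langle F,g\rangle_\Lambda=\langle F,\mathsf Pg\rangle_\Lambda$,
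$$
\langle F,g\rangle_\Lambda=\langle\mathsf PWG,g\rangle_\kappa\qquad\text{for all }g\in H^s. \tag{8}
$$
Take $g=F$ and apply Lemma 4 to both $G$ and $F$:
$$
\|F\|_\Lambda^2\le C\sum_k2^{-k}\min(1,2^kh)\,\|G\|_\Lambda\|F\|_\Lambda.
$$
Therefore
$$
\|F\|_\Lambda\lesssim h^{1+\nu}. \tag{9}
$$

*Step 3: decay with the distance from the boundary.* Suppose that $\varrho>h$, and let $\phi$ be the cutoff of $A$ at scale $\varrho$. As $\phi(z)=0$, we have $\langle G,\phi^2G\rangle_\Lambda=0$. Lemma 5(b) then gives $\|\phi G\|_\Lambda\lesssim D^{-1/2}h^\nu$. We claim that
$$
\|\phi F\|_\Lambda\lesssim D^{-1/2}h^{1+\nu}. \tag{10}
$$
Put $g:=\phi F$ and $U:=(I-\mathsf P)WG$. By (8),
$$
\|g\|_\Lambda^2=\bigl[\langle\phi F,g\rangle_\Lambda-\langle F,\phi g\rangle_\Lambda\bigr]+\bigl[b(G,\phi g)-b(\phi G,g)\bigr]+b(\phi G,g)-\langle U,\phi g\rangle_\kappa.
$$
We show that each of the four terms is $\lesssim D^{-1/2}h^{1+\nu}\|g\|_\Lambda$. For the two brackets this follows from Lemma 5(b) and (9). For the third term, $g$ is supported in $\Omega$, so Lemma 3 gives
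$$
|b(\phi G,g)|\le C\|\phi G\|_s\|g\|_{s-1}\le Ch\|\phi G\|_s\|g\|_{s,h}\le Ch\|\phi G\|_\Lambda\|g\|_\Lambda.
$$
For the fourth, Lemma 4 gives
$$
\|\Delta_kU\|_\kappa\le Ch^\nu\sum_l2^{(l-k)/2}2^{-l}\min(1,2^lh)^{1/2}\lesssim2^{-k/2}h^{1/2+\nu}.
$$
With $\alpha=2s$, this yields $[U]\lesssim(\varrho h)^{1/2}h^\nu$. Since $U$ vanishes on $\Omega$, Lemma 5 bounds the fourth term by
$$
C\varrho^{-s}[U]\,\|\phi g\|_0\lesssim D^{1/2-s}h^{1+\nu}\|g\|_\Lambda.
$$
This proves (10).

*Step 4: case (b).* If $r\le2h$, take $f_A=G$. Otherwise there is a coordinate $j$ with $r/2\le|X|\le2r$ on $A$. Fix $\vartheta\in C_c^\infty(\mathbb R)$ with $\vartheta(y)=1/y$ for $\frac12\le|y|\le2$. Put
$$
f_A:=r^{-1}\vartheta(X/r)\,EF',
$$
where $F':=\phi F$ if $\varrho>h$ and $F':=F$ otherwise. Then $f_A=G$ on $A$.

Multiplication by $\vartheta(X/r)$ is bounded for $\|\cdot\|_{s,h}$. Indeed, it is a superposition, with rapidly decreasing weights, of the multiplications by $e^{iyX/r}$, which have norm at most $(1+|y|)^s$. By (9), (10) and Lemma 3, in all cases
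$$
\|f_A\|_A\lesssim h^\nu(h/r)D^{-1/2}.
$$
Together with (7), this gives
$$
\Gamma_A\|f_A\|_A^2\lesssim h^{2\nu}\,\bar n^{\psi^2}(r/h)^{(d-1)(1-\psi)-2}.
$$
Since $1\le r/h\le2\bar n^{1/(2s)}$, the right-hand side is at most $Ch^{2\nu}\bar n^\gamma$.

*Step 5: case (c).* Now let $\varrho\in[h,c_0/2]$ be a free parameter, with $D=\varrho/h$. Let $\phi_\varrho$ be the cutoff of $z+[-\varrho,\varrho]^d$ at scale $\varrho$, and put $G_\varrho:=(1-\phi_\varrho)G$. For $\varrho\ge4h$ we have $G_\varrho=(1-\phi_\varrho)G_{\varrho/4}$.

The function $g:=(1-\phi_\varrho)G_\varrho$ vanishes at $z$ and within $\varrho/2$ of the support of $\phi_{\varrho/4}$. Hence
$$
\langle G_{\varrho/4},g\rangle_\Lambda=-\langle\phi_{\varrho/4}G,g\rangle_\kappa.
$$
The left-hand side differs from $\|G_\varrho\|_\Lambda^2$ by a commutator. The two parts of Lemma 5 therefore give
$$
\|G_\varrho\|_\Lambda\lesssim D^{-1/2}\|G_{\varrho/4}\|_\Lambda+D^{-s}h^\nu.
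$$
Iterating $\lceil2s\rceil$ times gives $\|G_\varrho\|_\Lambda\lesssim D^{-s}h^\nu$. For $D<4^{\lceil2s\rceil}$ this bound is immediate from Lemma 5(b).

For a block $A$, take $f_A:=G_{c_0r/8}$ if $c_0r/8\ge h$, and $f_A:=G$ otherwise. Then $f_A=G$ on $A$ and $\|f_A\|_A\lesssim h^\nu(h/r)^s$. By (7) and $2s>d$, we obtain $\Gamma_A\|f_A\|_A^2\lesssim h^{2\nu}\bar n^{\psi^2}$. ∎

### A.5 Proof of Theorem 1

If $n$ is not large, then $n\lesssim1$, and the claim follows from $\|\mu^n_t\|_\kappa\le T\sqrt{n/\lambda_-}$. For large $n$ we work on the events of Lemmas 2 and 3, with $R$ chosen below. Let $f$ be an extension of $\mathcal T_t\mu^n_{t+1}$ with $\|f\|_s\le B$.

*Norm of the estimates.* Suppose that $\|\mu^n_{t+1}\|_s\le BR$. Take $g=\mu^n_t-f$ in (1) and apply Lemma 2 to the block $\mathcal C$. This gives
$$
\|\mu^n_t\|_s\le C_1L^{p_1}B\bigl(\bar n^{\psi/2}+R^\psi\bigr),
$$
with $C_1\ge1$ and $p_1$ independent of $R$. For $R:=(2C_1L^{p_1})^{1/(1-\psi)}\bar n^{\psi/2}$, the right-hand side is at most $BR$. By backward induction, $\|\mu^n_t\|_s\le BR$ for all $t$. Moreover, $R^\psi\lesssim\bar n^{\psi^2/2}\le\Gamma_A^{1/2}$ for every block.

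*One regression step.* Let $z\in\mathcal Z_t$. Take $g=G$ in (1), and split the sum over the blocks of Lemma 6. By Lemma 2,
$$
|\mu^n_t(z)-f(z)|\lesssim Bh^\nu+B\chi^{-1/2}\sum_A\Gamma_A^{1/2}\|f_A\|_A\lesssim Bh^\nu\bigl(1+\sqrt{\bar n^\gamma/\chi}\bigr)\le2Bn^{-\xi(\zeta,\gamma)}.
$$

*Propagation.* This step is as in Bloor et al. Clipping and maximisation are 1-Lipschitz, so closure gives
$$
\sup_{\mathcal Z_t}|\mathcal T_t\mu^n_{t+1}-Q^*_t|\le\sup_{\mathcal Z_{t+1}}|\mu^n_{t+1}-Q^*_{t+1}|
$$
for $t\le T-2$. The left-hand side is zero for $t=T-1$. Summing the $T-t$ regression errors proves the bound. If $\xi(\zeta,\gamma)>0$, convergence holds with probability at least $1-2\delta$ for every $\delta$, and hence almost surely. ∎

### A.6 Proof of Theorem 2

Take $T=1$, $\mathcal Z=\Omega_0=\mathcal C$ and $\mathcal Z_0=[-\frac14,\frac14]^d$. Write $\|\cdot\|_\infty$ for the supremum over $\mathcal Z_0$. Fix $\beta\in C_c^\infty((-\frac12,\frac12)^d)$ with values in $[0,1]$ and equal to one on $\mathcal Z_0$, and put $\beta_h:=\beta(\cdot/h)$. Fix also $f_0\in C_c^\infty$ equal to $\frac12$ on $\mathcal C$.

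**Lemma 7 (Test functions).**

(a) For fixed $\beta'\in C_c^\infty$ and all $U\in H^s$,
$$
|\langle U,\beta'(\cdot/h)\rangle_\kappa|\le Ch^{-2\nu}\|U\|_\infty+o(h^{-\nu})\|U\|_s.
$$

(b) If $y_1,\dots,y_M$ are $r$-separated and $r\le1$, then $\bigl\|\sum_j\pm\beta_r(\cdot-y_j)\bigr\|_s^2\le CMr^{-2\nu}$.

Lemma 7 turns the normal equations into lower bounds on the supremum norm.

*Proof.* Choose an integer $q\in(s,2s]$. The inner product in (a) equals $h^{-2s}\int U(z)H(z/h)\,dz$, where $\hat H(\omega)=h^{2s}a(\omega/h)\widehat{\beta'}(\omega)$. The derivatives of $\hat H$ up to order $q$ are bounded in $L^2$, uniformly in $h$. Hence $\|(1+|y|)^qH\|_{L^2}\le C$ and $\|H\|_{L^1}\le C$. The integral over $\mathcal Z_0$ contributes at most $Ch^{-2\nu}\|U\|_\infty$, and the rest contributes at most $Ch^{-\nu+q-s}\|U\|_0$.

In (b) the supports are disjoint. The squared norms of orders $0$ and $q$ are therefore at most $CMr^d$ and $CMr^{d-2q}$. Interpolate between them. ∎

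*Proof of Theorem 2.* Let $\gamma=\psi^2$ in part (a) and $\gamma=\psi\psi'$ in part (b).

*When the bias dominates.* Suppose that $(1-\zeta)\gamma\le\zeta$, so that $n^{-\xi(\zeta,\gamma)}=h^\nu$. Use independent uniform pairs, unit variances and the deterministic reward $f=f_0\pm h^\nu\beta_h$. Since $\|\beta_h\|_\kappa\asymp h^{-\nu}$, we have $\|f\|_\kappa\le C$, and one of the two signs gives $|\langle f,\beta_h\rangle_\kappa|\ge ch^{-\nu}$.

Put $U:=\mu^n_0-f$. By (1), $\|U\|_\Lambda\le C$. With probability tending to one, the support of $\beta_h$ contains at most $2nh^d=2\chi h^{-2\nu}$ pairs. Then (1) and Lemma 7(a) give
$$
ch^{-\nu}\le|\langle U,\beta_h\rangle_\Lambda|\le Ch^{-2\nu}\|U\|_\infty+o(h^{-\nu}).
$$
Hence $\|U\|_\infty\ge ch^\nu$.

*The sampling scheme.* Now suppose that $(1-\zeta)\gamma>\zeta$, and let the rewards be fair coin flips. Put $d'=d$ in part (a) and $d'=d-1$ in part (b). Let $K\to\infty$ and $k\ge1$ be integers, chosen below, such that $M:=K^{d'}$ satisfies $M\le C\bar n^\gamma$, $M/\chi\to\infty$ and $8kM\le n$. With $r:=h/(8K)$, let $y_1,\dots,y_M$ be the points of $\{r,2r,\dots,Kr\}^{d'}\times\{0\}^{d-d'}$. The last coordinate is an input.

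With probability $\frac12$, the initial state is uniform and the policy applies a uniform input. This gives coverage with $\rho=\frac12$. Otherwise the initial state is uniform on the $K^{d_x}$ state components of the $y_j$, and the policy works in order through the points $y_j$ with that state:

1. It visits $y_j$ $k$ times. Let $Y_j$ be the sum of these $k$ centred rewards and $\sigma_j\in\{\pm1\}$ its sign.
2. It then visits a point $y_j'$ $k$ times. This point has the same state and may depend on $\sigma_j$.

Once all points with a given state are finished, the policy applies the input $(\frac12,\dots,\frac12)$ there.

With probability tending to one, the following all hold:

- every point is finished within $n$ episodes,
- at most $nh^d$ of the uniform pairs lie in $[-h/2,h/2]^d$,
- the conclusions of Lemma 3 hold,
- $\sum_jY_j^2\le kM$, $\ \sum_j|Y_j|\ge M\sqrt k/4$ and $\bigl|\sum_jY_j\bigr|\le M\sqrt k/16$.

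The first three follow from Chernoff's bound, since each state needs at most half of its expected number of visits. The last follows from Chebyshev's inequality, with $\mathbb EY_j^2=k/4$, $\mathbb EY_j^4\le3k^2/16$ and Khintchine's bound $\mathbb E|Y_j|\ge\sqrt{k/8}$.

By (1), $\mu^n_0-f_0=U+U'+U''$, where
$$
\langle U,g\rangle_\Lambda=\sum_j\frac{Y_j\,g(y_j)}{\chi\lambda(y_j)}\qquad\text{for all }g\in H^s. \tag{11}
$$
Here $\lambda(y_j)$ is the variance used at $y_j$, $U'$ is the response to all the other noise, and $U''$ is the bias. By Lemma 3, $\|U''\|_\infty\le Ch^\nu$.

The pairs and variances will depend on the rewards only through the $\sigma_j$. Given the states, the uniform inputs and the rewards of the first stages, $U'$ is therefore symmetric. Thus $\|U+U'\|_\infty\ge\|U\|_\infty$ with conditional probability at least $\frac12$.

Put $\Theta:=\sqrt{M/\chi}$. Taking $g=U$ in (11) and using the Cauchy–Schwarz inequality gives $\|U\|_\Lambda\le C\Theta$. Since $\Theta\to\infty$, it remains to prove that
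$$
\|U\|_\infty\ge ch^\nu\Theta. \tag{12}
$$

*Part (a).* Take $K:=\lfloor\min\{h^{-\psi},n^{1/d}h\}\rfloor$, $k:=\lfloor nh^d/M\rfloor$ and $y'_j:=y_j$. Then $h^\nu\Theta\asymp\min\{n^{-\xi(\zeta,\psi^2)},1\}$. After $n$ episodes set
$$
m:=\sum_j\sigma_j\beta_r(\cdot-y_j),\qquad\frac1{\lambda(z)}:=1+\tfrac12\Pi_{[-1,1]}\,m(z).
$$
Use $m=0$ at all other times, or if some point is unfinished. By Lemma 7(b), $\|m\|_s^2\le CK^{2s}h^{-2\nu}\le C\bar n$, so the rule is admissible.

Test (11) with $g=\beta_h$. Since $Mk/\chi\asymp h^{-2\nu}$, the right-hand side is
$$
\chi^{-1}\sum_j\bigl(Y_j+\tfrac12|Y_j|\bigr)\ge\frac{M\sqrt k}{16\chi}\ge ch^{-\nu}\Theta.
$$
The support of $\beta_h$ contains at most $3nh^d$ pairs. By Lemma 7(a), the left-hand side is at most $Ch^{-2\nu}\|U\|_\infty+o(h^{-\nu})\Theta$. This proves (12).

*Part (b).* Let all variances equal one. For small constants $c_1,c_2>0$, take
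$$
K:=\lfloor c_1h^{-d/(2s-1)}\rfloor,\qquad k:=\lfloor n/(8M)\rfloor,\qquad\varepsilon:=c_2h^{1+d/2}.
$$
Obtain $y'_j$ from $y_j$ by setting its last coordinate to $-\varepsilon\sigma_j$. Then $M\asymp\bar n^{\psi\psi'}$, so $h^\nu\Theta\asymp n^{-\xi(\zeta,\psi\psi')}$. Since $2s>3$, we have $\varepsilon=o(r)$.

Test (11) with $g=g_0+g_1$, where
$$
g_0(z):=z_d\,\beta_h(z),\qquad g_1:=\frac\varepsilon2\sum_j\sigma_j\beta_r(\cdot-y_j).
$$
Then $g(y_j)=-g(y'_j)=\varepsilon\sigma_j/2$. Put $Z:=\varepsilon h^{-s}\Theta=c_2h^{1-\nu}\Theta$. The right-hand side of (11) is at least $\varepsilon M\sqrt k/(8\chi)\ge Z/32$. The left-hand side has three parts.

- By Lemma 7(a) and $|g|\le h$, the term $\langle U,g_0\rangle_\kappa$ and the uniform pairs contribute at most $Ch^{1-2\nu}\|U\|_\infty+o(Z)$.
- By Lemma 7(b), $|\langle U,g_1\rangle_\kappa|\le C\Theta\,\varepsilon\sqrt Mr^{-\nu}\le Cc_1^{s-1/2}Z$.
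- By the gradient bound of Lemma 3, the points $y_j$ and $y'_j$ contribute at most
$$
\frac{k\varepsilon}{2\chi}\sum_j|U(y_j)-U(y'_j)|\le C\bar n\varepsilon^2h^{\nu-1}\Theta=Cc_2Z.
$$

The constants $C$ do not depend on $c_1$ or $c_2$. Choosing these small gives $Ch^{1-2\nu}\|U\|_\infty\ge Z/64$, which is (12). ∎
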